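# How Many Extra Evaluations Does Myopia Cost in Bayesian Optimization? A Sharp Answer for Independent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected improvement (EI) is the standard myopic substitute for the dynamic program that defines optimal Bayesian optimization (BO). We ask how many evaluations EI needs to collect a $1-\varepsilon$ fraction of what the optimal policy collects with $k$ evaluations. For independent priors and exact observations, also known as adaptive ProbeMax, submodularity gives the bound $k\ln(1/\varepsilon)$. We prove that the worst-case answer is
$$(1+o(1))\,k\ln\ln\ln(1/\varepsilon)$$
as $\varepsilon\to0$, uniformly over $k\ge\ln(1/\varepsilon)$. The upper bound holds for arbitrary integrable priors and any number of candidate points. We then show that the lower bound, with the same leading constant, holds for multi-step lookahead and for rollout of EI whenever the rolling horizon is at most $k^{1-c}$, for any fixed $c\in(0,1)$.

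## 1 Introduction

Bayesian optimization searches for a large value of an expensive function by placing a prior on it and choosing evaluations one at a time. For a given budget, the best sampling policy solves a dynamic program (DP). In practice this DP is replaced by a one-step rule such as EI, or by a policy that plans a few steps ahead.

Since evaluations are the scarce resource, the loss from this replacement is naturally measured in evaluations. How much additional budget compensates for myopia, and how much of it can a short lookahead save? We study these questions in the basic model where the candidate points have independent values.

To our knowledge, the best existing guarantee for EI in this model comes from submodularity (Golovin and Krause, 2011; Asadpour and Nazerzadeh, 2016). After $m$ evaluations, the relative gap to the optimal $k$-step policy is at most $e^{-m/k}$. Exponential decay is the true worst case for greedy submodular maximization in general. Whether it is also the worst case for EI appears to have been unknown.

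In this work, we first prove that the gap decays triply exponentially in $m/k$, at least until it reaches $e^{-k}$. We then construct instances that attain this rate, including the leading constant in the required budget. On these instances, lookahead and rollout with a short horizon make the same choices as EI. A bounded worst-case budget overhead over this whole range of accuracies therefore requires a horizon proportional to $k$.

Sec. 2 describes the model and the policies. Sec. 3 proves the guarantee for EI, and Sec. 4 proves the matching lower bound for short horizons. Earlier work is discussed in Sec. 5.

## 2 Background

### 2.1 Bayesian Optimization

There are finitely many points, with independent, nonnegative, integrable values $X_i$ whose distributions are known. Evaluating point $i$ reveals $X_i$. We add an unlimited supply of points of value zero, so that no policy runs out of points. The *incumbent* is the largest value observed so far, and it starts at zero. Real-valued priors with an initial incumbent $y$, such as Gaussian priors, reduce to this case through $(X_i-y)^+$.

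The expected improvement of point $i$ at incumbent $w$ is
$$c_i(w)=\mathbb E(X_i-w)^+ .$$
This function is continuous, convex and nonincreasing, and it tends to zero. The EI policy evaluates an unevaluated point of largest expected improvement, with arbitrary tie-breaking.

After $t$ steps of EI, let $\mathcal F_t$ be the history, $Y_t$ the incumbent, and $I_{t+1}$ the next point. Put $\gamma_t=c_{I_{t+1}}(Y_t)$ and $G_t=\mathbb EY_t$. Then
$$\gamma_{t+1}\le\gamma_t,\qquad \mathbb E[Y_{t+1}-Y_t\mid\mathcal F_t]=\gamma_t. \tag{1}$$

### 2.2 Dynamic Programming

Let $V_k$ be the largest expected incumbent achievable by an adaptive policy with $k$ evaluations. Backward induction gives a deterministic policy that attains it. We compare EI with other policies by running them on the same values $X_i$.

**Lemma 1.** *Let $W$ be the final incumbent of any policy with $K$ evaluations.*

*(a) $\mathbb E[(W-Y_t)^+\mid\mathcal F_t]\le K\gamma_t$.*

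*(b) Given $\mathcal F_t$ and $w\ge Y_t$, the conditional probability of $W\le w$ is at least the product of the $K$ smallest numbers $\mathbb P(X_i\le w)$, taken over the points that EI has not yet evaluated.*

*Proof.* Condition on $\mathcal F_t$. The values that EI has observed are constants at most $Y_t$. The other values are independent and retain their priors.

For (a), bound $(W-Y_t)^+$ by the sum of $(X_i-Y_t)^+$ over the points evaluated by the other policy. Whether that policy evaluates $i$ does not depend on $X_i$. Hence the expected sum is at most $K\gamma_t$.

For (b), let $F_i$ be the conditional probability of $X_i\le w$. We may assume that all $F_i>0$. Along the other policy's evaluations, the product of the factors $\mathbf 1\{X_i\le w\}/F_i$ is a martingale of mean one. Its final value is at most $\mathbf 1\{W\le w\}$ divided by the stated product. ∎

Part (a) and (1) recover the classical bounds
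$$V_K\le G_t+K\,\mathbb E\gamma_t,\qquad V_k-G_m\le e^{-m/k}V_k. \tag{2}$$

### 2.3 Lookahead and Rollout

A *horizon-$h$ policy* chooses each point to maximize its expected improvement plus the expected sum of the improvements in at most $h-1$ further simulated steps. These later improvements may be discounted. The simulated steps are chosen either optimally (*multi-step lookahead*) or by EI (*rollout*). The horizon and the discount factor may change from stage to stage. EI is the case $h=1$.

## 3 Performance Guarantees for Expected Improvement

The main step is to show that if some policy leaves little expected improvement after $K$ evaluations, then EI leaves little after somewhat more evaluations.

Throughout this section, fix $\eta\in(0,1/10)$ and put
$$\sigma=1-\eta,\qquad \ell_0=(6/\eta)^{1/(\sigma\eta)}.$$
The constants $C,C_1,C_2$ depend only on $\eta$, and $C$ may change between occurrences. Fix an integer $K\ge2\ell_0/\eta$ and a number $R\in[3,2K]$. We assume $\gamma_0>0$, since otherwise all values vanish.

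Fix also a *reference policy* with $K$ evaluations. Let $W$ be its final incumbent, and let $\Gamma$ be the largest $c_i(W)$ among the points it leaves unevaluated.

### 3.1 Levels and Slow Times

Let $g_j(w)$ be the $j$-th largest of the numbers $c_i(w)$, taken over all points. It is continuous and nonincreasing, and it tends to zero. We have
$$\Gamma\ge g_{K+1}(W),\qquad \gamma_{t+2K}\le g_{2K+1}(Y_t). \tag{3}$$
The first inequality holds because the reference policy evaluates only $K$ points. For the second, each of the distinct points $I_{t+1},\dots,I_{t+2K+1}$ has expected improvement at least $\gamma_{t+2K}$ at $Y_t$.

Fix a threshold $\theta$ with
$$e^{-R}\gamma_0/\eta\le\theta\le g_{2K+1}(0). \tag{4}$$
Define two deterministic levels and their distance by
$$y=\max\{w\ge0:g_{2K+1}(w)\ge\theta\},\qquad z=\max\{w\ge0:g_{K+1}(w)\ge\eta\theta\},\qquad \Delta=z-y.$$
By continuity, $g_{K+1}(z)=\eta\theta$. Thus $\Delta>0$, and at most $K$ points have $c_i(z)>\eta\theta$.

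It follows that at least $K+1$ points satisfy both $c_i(y)\ge\theta$ and $c_i(z)\le\eta\theta$. By convexity, these points have $c_i(w)\ge\sigma\theta(z-w)/\Delta$ for $w\le y$. Therefore
$$g_{K+1}(w)\ge\eta\theta\max\Big\{1,\frac{z-w}{\Delta}\Big\}\qquad(0\le w\le z). \tag{5}$$
Taking $w=0$ and using (4) gives $z/\Delta\le e^R$.

Let $Z=(z-W)^+/\Delta$ and $\Psi_\theta=\mathbb EZ^\sigma$. By (3) and (5),
$$\Psi_\theta\le\mathbb E\Big[\Big(\frac{\Gamma}{\eta\theta}\Big)^{\sigma}\mathbf 1\{\Gamma\ge\eta\theta\}\Big]. \tag{6}$$

**Definition 1.** A time $t$ is *live* if $Y_t\le y$ and $\gamma_t\ge\theta$. At a live time, put
$$D_t=z-Y_t,\qquad x_t=\ln\frac{D_t}{\Delta}\in[0,R],\qquad u_t=\frac{K(\gamma_t-\eta\theta)}{D_t}.$$
A live time is *slow* if $u_t\le\varphi(x_t)$, where
$$\varphi(x)=\min\big\{\eta K/2,\ \max\{\ell_0,\sigma^4x\}\big\}.$$

The quantity $u_t$ measures the rate, per $K$ evaluations, at which EI closes its distance to $z$. Every time before a live time is live, and $\varphi$ is nondecreasing and at least $\ell_0$.

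At a live time, $\gamma_t-\eta\theta\ge\sigma\gamma_t$. By Markov's inequality, every point that EI has not yet evaluated satisfies
$$\mathbb P(X_i>z-\eta D_t\mid\mathcal F_t)\le\frac{\gamma_t}{\sigma D_t}\le\frac{u_t}{\sigma^2K}. \tag{7}$$

**Lemma 2.** *The probability that some time is slow is at most $e^{2\ell_0}\Psi_\theta/\eta$.*

*Proof.* At a slow time, the right side of (7) is at most $\eta$. We have $1-s\ge e^{-s/\sigma}$ for $0\le s\le\eta$. Lemma 1(b) thus gives
$$\mathbb P(W\le z-\eta D_t\mid\mathcal F_t)\ge e^{-u_t/\sigma^3}.$$
On this event, $Z\ge\eta e^{x_t}$. Since $u_t\le\max\{\ell_0,\sigma^4x_t\}$,
$$\mathbb E[Z^\sigma\mid\mathcal F_t]\ge\eta\exp(\sigma x_t-u_t/\sigma^3)\ge\eta e^{-2\ell_0}.$$
Apply this inequality at the first slow time and take expectations. ∎

### 3.2 Duration of a Fast Run

We next bound how long EI can remain live without being slow. The key fact is that a point chosen now was rejected at every earlier incumbent. If the rate has barely changed since a distant incumbent, this limits the point's probability of improving at all. Its improvement, when it occurs, must then cover nearly the whole distance to $z$.

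**Lemma 3.** *There is $C_1$ such that the following holds for*
$$m=\big\lceil\sigma^{-8}K\ln\ln R+C_1K\big\rceil. \tag{8}$$
*Let $B$ be a fixed set of at most $K$ points, and let $A$ be an event of positive probability determined by $(X_i)_{i\in B}$. For every $\ell\ge\ell_0$,*
$$\mathbb P\big(\text{every }t<m\text{ is live and has }u_t\ge\max\{\ell,\varphi(x_t)\}\ \big|\ A\big)\le e^{-16\ell}.$$

*Proof.* We work under $\mathbb P(\cdot\mid A)$. Given $\mathcal F_t$, an unevaluated point outside $B$ still has its prior distribution.

Call $t$ *counted* if it is live, $u_t\ge\max\{\ell,\varphi(x_t)\}$, $I_{t+1}\notin B$, and $c_{I_{t+1}}(z)\le\eta\theta$. This property is $\mathcal F_t$-measurable. On the event in the lemma, at least $m-2K$ of the times $t<m$ are counted.

We will give each counted time a random credit $\kappa_t\in[0,1/\ell]$ with conditional mean at least $\sigma/K$. We will then bound the total credit on every path.

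At a counted time, let $f_t=\min\{1,(Y_{t+1}-Y_t)/D_t\}$. Then
$$\mathbb E[f_t\mid\mathcal F_t]=\frac{\gamma_t-c_{I_{t+1}}(z)}{D_t}\ge\frac{u_t}{K}. \tag{9}$$
Assign $t$ to the bin $\lfloor u_t^\sigma\rfloor$, and let $s\le t$ be the first counted time in that bin. Call $t$ *early* if $D_t>D_s/2$, and *late* otherwise.

*Early times.* Set $\kappa_t=f_t/u_t$. By (9), its conditional mean is at least $1/K$.

If $t_1<\dots<t_r$ are early times in one bin, then
$$\tfrac12<D_{t_r}/D_{t_1}\le\prod_{j<r}(1-f_{t_j}).$$
Hence $\sum_{j\le r} f_{t_j}\le1+\ln2<2$. In bin $b$ we have $u_t\ge b^{1/\sigma}$. The total early credit is therefore at most $2\sum_{b\ge1}b^{-1/\sigma}\le C$.

*Late times.* Let $p=\mathbb P(f_t>0\mid\mathcal F_t)$. The point $I_{t+1}$ was available at time $s$, so
$$\gamma_s\ge c_{I_{t+1}}(Y_s)\ge\gamma_t+p\,(D_s-D_t).$$
Since $s$ and $t$ share a bin,
$$u_s\le u_t(1+u_t^{-\sigma})^{1/\sigma}\le u_t(1+3u_t^{-\sigma}).$$
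Together with $D_t\le D_s/2$, these inequalities give
$$Kp\le\frac{u_sD_s-u_tD_t}{D_s-D_t}=u_t+(u_s-u_t)\frac{D_s}{D_s-D_t}\le u_t(1+6u_t^{-\sigma}).$$
Combining this with (9), we obtain
$$\mathbb E[(1-f_t)\mathbf 1\{f_t>0\}\mid\mathcal F_t]\le6u_t^{-\sigma}\,\frac{u_t}{K}.$$

Call the step *long* if $1-f_t\le u_t^{-\sigma^2}$. By (9), $p\ge u_t/K$. Markov's inequality and the choice of $\ell_0$ now show that
$$\mathbb P(\text{long}\mid\mathcal F_t)\ge\frac{u_t}{K}\big(1-6u_t^{-\sigma\eta}\big)\ge\frac{\sigma u_t}{K}.$$
Set $\kappa_t=\mathbf 1\{\text{long}\}/u_t$. Its conditional mean is at least $\sigma/K$.

If $t<t'$ are consecutive late times with long steps, then $x_t-x_{t'}\ge\sigma^2\ln u_t$. As $u_t\ge\varphi(x_t)$ and $\varphi$ is nondecreasing,
$$\frac1{u_t}\le\frac{x_t-x_{t'}}{\sigma^2u_t\ln u_t}\le\int_{x_{t'}}^{x_t}\frac{dx}{\sigma^2\varphi(x)\ln\varphi(x)}.$$
The last long step earns at most one. So the total late credit is at most one plus the same integral taken over $[0,R]$.

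The region $\sigma^4x\le\ell_0$ contributes at most $\sigma^{-6}$ to that integral. The region $\sigma^4x\ge\eta K/2$ contributes at most $4/(\sigma^2\eta)$, because $R\le2K$. In between, $\varphi(x)=\sigma^4x$, and the contribution is at most $\sigma^{-6}\ln\ln R$. Consequently, on every path,
$$\sum_{t<m\text{ counted}}\kappa_t\le\Lambda:=\sigma^{-6}\ln\ln R+C. \tag{10}$$

*Concentration.* We have $\eta\ell\kappa_t\in[0,\eta]$, and $e^{-v}\le1-\sigma v$ on this interval. At a counted time, therefore,
$$\mathbb E[e^{-\eta\ell\kappa_t}\mid\mathcal F_t]\le e^{-\eta\ell\sigma^2/K}.$$
It follows that
$$\mathbb E\exp\Big(\eta\ell\sum_{t<m\text{ counted}}\big(\sigma^2/K-\kappa_t\big)\Big)\le1.$$
By (10), the probability of at least $m-2K$ counted times before $m$ is at most
$$\exp\big(\eta\ell\,[\Lambda-\sigma^2(m-2K)/K]\big).$$
For $C_1$ large enough, this is at most $e^{-16\ell}$. ∎

### 3.3 Bound on the Remaining Improvement

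**Lemma 4.** *With $m$ as in (8),*
$$\mathbb E\gamma_{m+2K}\le C_2\,\mathbb E\Gamma+\frac2\eta e^{-R}\gamma_0.$$

*Proof.* Fix $\theta$ satisfying (4). If $\gamma_{m+2K}\ge\theta$, then time $m$ is live, by (1) and (3). Let $E$ be the event that $m$ is live and no time is slow. On $E$, put $u_*=\min_{t\le m}u_t$, so that $u_*>\ell_0$.

Let $w=z-\eta\Delta$, which exceeds $y$, and let $q_i=\mathbb P(X_i>w)$. For a set $B$ of points, let $A_B$ be the event that $X_i\le w$ for all $i\in B$. Let $T$ consist of $K$ points with the largest $q_i$. By Lemma 1(b) at time zero,
$$\mathbb P(A_T)\le\mathbb P(W\le w)\le\Psi_\theta/\eta. \tag{11}$$

Consider $\ell\in\{\ell_0,2\ell_0,4\ell_0,\dots\}$ with $\ell\le K/8$, and define
$$E_\ell=E\cap\{\ell\le u_*<2\ell\},\qquad B_\ell=\{i:q_i>4\ell/K\}.$$
At a live time, $w\ge z-\eta D_t$. So (7) shows that every unevaluated point has $q_i\le2u_t/K$. On $E_\ell$, all points of $B_\ell$ have therefore been evaluated by time $m$. Their values are at most $Y_m\le y$, so $E_\ell\subseteq A_{B_\ell}$.

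By the choice of $T$, either $T\subseteq B_\ell$ or $B_\ell\subseteq T$. All events $E_\ell$ of the first kind lie in $A_T$. For an event of the second kind,
$$\mathbb P(A_T)\ge\mathbb P(A_{B_\ell})(1-4\ell/K)^K\ge\mathbb P(A_{B_\ell})e^{-8\ell}.$$
Lemma 3 with $A=A_{B_\ell}$ then gives
$$\mathbb P(E_\ell)\le\mathbb P(A_{B_\ell})e^{-16\ell}\le\mathbb P(A_T)e^{-8\ell}.$$
This bound is trivial if $\mathbb P(A_{B_\ell})=0$. Summing over both kinds, we get $\mathbb P(\bigcup_\ell E_\ell)\le2\,\mathbb P(A_T)$.

On the rest of $E$ we have $u_*>K/8\ge\ell_0$. By Lemma 3 with $B=\varnothing$ and $\ell=K/8$, this has probability at most $e^{-2K}\le e^{-R}$.

Adding Lemma 2 and using (11), we conclude that
$$\mathbb P(\gamma_{m+2K}\ge\theta)\le\frac{e^{2\ell_0}+2}{\eta}\,\Psi_\theta+e^{-R}.$$

Now integrate over $\theta\in(0,\gamma_0]$. Thresholds below the range (4) contribute at most $e^{-R}\gamma_0/\eta$. Thresholds above it contribute nothing, by (3). The right side of (6) integrates over $\theta>0$ to $\mathbb E\Gamma/\eta^2$. This proves the lemma with $C_2=(e^{2\ell_0}+2)/\eta^3$. ∎

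### 3.4 The Budget Guarantee

**Theorem 1.** *For every $\delta>0$ there is $C_\delta$ with the following property. If $e^{-k}\le\varepsilon\le e^{-3}$ and*
$$m\ge(1+\delta)\,k\ln\ln\ln(1/\varepsilon)+C_\delta k,$$
*then $G_m\ge(1-\varepsilon)V_k$ on every instance.*

*Proof.* Put $L=\ln(1/\varepsilon)$, and choose $\eta\in(0,1/10)$ with $(1+2\eta)\sigma^{-8}\le1+\delta$. If $k<2\ell_0/\eta$, then $k^2\le Ck$ steps suffice by (2). We therefore assume $k\ge2\ell_0/\eta$.

Set
$$r=\lceil\eta k\rceil,\qquad K=k+r\le(1+2\eta)k,\qquad R=L+\ln(2/\eta)\in[3,2K].$$
Let the reference policy follow the optimal $k$-step policy and then take $r$ EI steps. Each of these last $r$ steps has conditional expected improvement at least $\Gamma$. Hence
$$r\,\mathbb E\Gamma\le V_K-V_k. \tag{12}$$

Let $m_1$ be the integer in (8) plus $2K$, and let $m_2=m_1+\lceil2C_2k/\eta\rceil$. We claim that
$$V_k-G_{m_2}\le\varepsilon k\gamma_0. \tag{13}$$
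This is immediate if $G_{m_2}\ge V_k$. Otherwise, (12) and (2) give
$$r\,\mathbb E\Gamma\le V_K-G_{m_2}\le K\,\mathbb E\gamma_{m_2},$$
so $\mathbb E\Gamma\le(2/\eta)\,\mathbb E\gamma_{m_2}$. Using (2), Lemma 4 and (1) in turn,
$$V_k\le G_{m_1}+k\,\mathbb E\gamma_{m_1}\le G_{m_1}+\frac{2C_2k}{\eta}\,\mathbb E\gamma_{m_2}+\varepsilon k\gamma_0\le G_{m_2}+\varepsilon k\gamma_0.$$
This proves (13) for every instance.

To replace $k\gamma_0$ by $V_k$, first run EI for $k$ steps and condition on $\mathcal F_k$. The values $(X_i-Y_k)^+$ of the unevaluated points form a new instance, on which EI simply continues.

Let $M$ be the final incumbent of the optimal $k$-step policy for the original instance. That policy can be simulated on the new instance, using the values already known. So the new optimum is at least $\mathbb E[(M-Y_k)^+\mid\mathcal F_k]$. Apply (13) to the new instance and take expectations:
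$$V_k-G_{k+m_2}\le\varepsilon k\,\mathbb E\gamma_k\le\varepsilon G_k\le\varepsilon V_k.$$

Finally, $\ln\ln R\le\ln\ln L+C$, so $k+m_2\le(1+\delta)k\ln\ln L+Ck$. The theorem follows because $G_m$ is nondecreasing in $m$. ∎

Intuitively, the logarithmic distance $x$ starts below roughly $\ln(1/\varepsilon)$. Unless the reference policy is also likely to fall short, EI improves about $x$ times per $k$ evaluations, and each improvement lowers $x$ by about $\ln x$. The time needed is thus $k\int dx/(x\ln x)$, which is the triple logarithm.

## 4 Limits of a Short Rolling Horizon

It remains to decide whether Theorem 1 is tight and whether lookahead can improve on it. One family of instances answers both questions.

### 4.1 A Hard Instance

Fix an integer $J\ge1$. Let $d_0=0$, and let $d_j=4^jj!/(4^JJ!)$ for $1\le j\le J$. For $0\le j\le J$, define
$$y_j=1-d_j,\qquad p_j=\frac{(j+1)\ln(16(j+1))}{k}.$$
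The levels rise from $y_J=0$ to $y_0=1$. We will choose $J$ so that $p_J<1$. For $1\le j\le J$,
$$d_{j-1}\le\frac{d_j}{4j},\qquad p_{j-1}\le\Big(1-\frac1{2j}\Big)p_j. \tag{14}$$

The instance contains independent points of the following types:

- A point of type $j\in\{1,\dots,J\}$ has value $y_{j-1}$ with probability $p_j$, and value zero otherwise.
- A point of type $*$ takes values in $\{y_0,\dots,y_J\}$, with $\mathbb P(X\ge y_{j-1})=p_{j-1}$ for $1\le j\le J$.

Type $*$ can reach every level. At incumbent $y_j$, however, type $j$ has slightly larger expected improvement, although it can climb only one level.

### 4.2 Lower Bound on the Budget

**Theorem 2.** *Let $N=\min\{\ln(1/\varepsilon),\,k/h\}\ge3$, and let $1\le m\le k(\ln\ln N-4)$. There is an instance with values in $[0,1]$ on which every horizon-$h$ policy has expected incumbent below $(1-\varepsilon)V_k$ after $m$ evaluations.*

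*Proof.* Take $J=\lfloor N^{1/3}/4\rfloor$, which is at least one because $\ln\ln N>4$. Include $k+m+h$ points of each type. Since $\ln(16(J+1))\le3.5J$ and $4^JJ!\le e^{4J^2}$, we have
$$8Jh\,p_J\le\frac{56J^3h}{k}<1,\qquad \frac{d_1}4=\frac1{4^JJ!}>e^{-N}\ge\varepsilon. \tag{15}$$

*The optimum.* Evaluate $k$ points of type $*$. Using $d_j\le(d_1/4)(4j)^j$, we obtain
$$1-V_k\le\sum_{j=1}^Jd_j(1-p_{j-1})^k\le\sum_{j=1}^Jd_j(16j)^{-j}\le\frac{d_1}{12}. \tag{16}$$

*The choices of a horizon-$h$ policy.* Suppose the incumbent is $y_j$ with $j\ge1$. By (14), type $j$ has expected improvement at least $p_jd_j(1-\frac1{4j})$. Every other point has expected improvement at most
$$p_{j-1}d_j\le p_jd_j\Big(1-\frac1{2j}\Big).$$
So type $j$ leads by at least $p_jd_j/(4j)$.

At least $h$ points of every type remain after each of the first $m$ evaluations. At a given stage, the value of the simulated continuation is therefore a function $U$ of the new incumbent alone. At incumbents at least $y_j$, every expected improvement is at most $p_jd_j$, and hence $0\le U\le hp_jd_j$.

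Each point changes the incumbent with probability at most $p_j$. Its expected continuation value thus differs from $U(y_j)$ by at most
$$hp_j^2d_j<\frac{p_jd_j}{8j},$$
where we used (15). The continuation cannot overturn the lead, and the policy chooses type $j$.

*The time to reach the top.* By the previous step, the policy reaches $y_0$ within $m$ evaluations with probability $\mathbb P(\tau\le m)$. Here $\tau$ is a sum of independent geometric variables with success probabilities $p_1,\dots,p_J$. Its mean satisfies
$$\mathbb E\tau=k\sum_{i=2}^{J+1}\frac1{i\ln(16i)}\ge k\big[\ln\ln(16(J+2))-\ln\ln32\big]\ge k(\ln\ln N-3).$$
Its variance is at most $\sum_{j=1}^J p_j^{-2}\le k^2/2$. Chebyshev's inequality gives $\mathbb P(\tau\le m)\le1/2$.

The expected incumbent is therefore at most $1-d_1/2$. By (15) and (16), it falls short of $V_k$ by at least $5d_1/12>\varepsilon\ge\varepsilon V_k$. ∎

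**Corollary 1.** *As $\varepsilon\to0$, uniformly over $k\ge\ln(1/\varepsilon)$, the smallest budget with which EI attains $(1-\varepsilon)V_k$ on every instance is*
$$(1+o(1))\,k\ln\ln\ln(1/\varepsilon).$$
*For fixed $c\in(0,1)$, every horizon-$h$ policy with $h\le k^{1-c}$ needs a budget of at least $(1-o(1))\,k\ln\ln\ln(1/\varepsilon)$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, put $L=\ln(1/\varepsilon)\le k$. If $h\le k^{1-c}$, then $N\ge L^c$, so $\ln\ln N\ge\ln\ln L-\ln(1/c)$. Apply Theorem 2, which includes EI as the case $h=1$. ∎

At accuracy $\varepsilon=e^{-k}$, Theorem 2 also shows that a horizon-$h$ policy can have worst-case budget $O(k)$ only if $h=\Omega(k)$.

## 5 Literature Review

### 5.1 Myopic and Non-myopic Optimization

Jones et al. (1998) popularized EI, and Bull (2011) proved convergence rates for it with Gaussian process models. Takeno (2026) studies regret guarantees for one-step lookahead. Among non-myopic methods, Lam et al. (2016) introduced rollout for BO, Wu and Frazier (2019) developed practical two-step lookahead, and Bertsekas (2022) gives a general account of rollout in this setting.

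In related models, myopia can lose an unbounded factor. Garnett et al. (2012) show this for active search, and Astudillo et al. (2021) for BO with unequal evaluation costs.

### 5.2 Stochastic Probing

The closest results are the greedy guarantees of Golovin and Krause (2011) and Asadpour and Nazerzadeh (2016), which extend the analysis of Nemhauser et al. (1978). Lemma 1(a) and (2) are their argument specialized to the maximum. Fu et al. (2018) and Segev and Singla (2021) give approximation schemes for adaptive ProbeMax at the original budget. These schemes construct non-myopic policies and do not bound the performance of EI.

Extra budget has also been studied for minimizing an expected minimum over values in a range of size $U$. Goel et al. (2010) treat the non-adaptive problem, and Wang et al. (2022) the adaptive one. Both use purpose-built algorithms with a budget factor of order $\log\log U$. Brustle et al. (2022) show that optimal stopping needs a factor $\Theta(\log\log(1/\varepsilon))$ more i.i.d. samples to attain a $1-\varepsilon$ fraction of their expected maximum. Our question is of the same kind, with a different policy and benchmark.

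## Conclusion

For independent priors, we determined the worst-case budget overhead of EI to first order. It is $\ln\ln\ln(1/\varepsilon)$ throughout the range $\varepsilon\ge e^{-k}$, and neither lookahead nor rollout of EI with horizon at most $k^{1-c}$ reduces its leading term.

The result is asymptotic, and our constant $C_\delta$ is large. We have not determined the exact approximation ratio at equal budgets, or the overhead when $\varepsilon<e^{-k}$. Noisy observations and correlated priors are natural next cases.
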